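# Optimally Competitive Robust Optimization for Convex Programs with Estimated Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

When constraints are estimated from data, robust optimization adds margins so that the decision is truly feasible with probability $1-\delta$. We ask how close any such method can come to the best one. We consider convex programs whose $K$ right-hand sides depend linearly on a $d$-dimensional mean, estimated from normal samples with known covariance, and we take $\delta\le 1/4$. Let $\Lambda$ be the largest eigenvalue of the correlation matrix of the right-hand sides, and let $\ell(\Lambda)=\log(16\Lambda)/\log\log(16\Lambda)$. We give a two-step algorithm that selects one margin per constraint. With $O(\min\{\ell(\Lambda),\sqrt d\})$ times as many samples, it matches the value-at-risk of every algorithm that has the same feasibility guarantee. This holds at every sample size and every true parameter, even if the competitor is tailored to that parameter. The factor is a constant when $\Lambda$ is bounded, and for fixed $\delta$ no algorithm achieves a smaller worst-case order in $\Lambda$ or in $d$. For bounded $\Lambda$, a variant keeps a constant factor under unknown covariance and a known kurtosis bound, using $O(\log(K/\delta))$ additional samples.

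## 1 Introduction

### 1.1 Problem Setting

Many decisions are computed from a model whose demands or capacities are known only through samples. We consider the problem

$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g_k(x,\theta):=w_k^\top\theta-h_k(x)\ge0,\quad k=1,\dots,K. \tag{1}
$$

Here $\mathcal X\subset\mathbf R^m$ is compact and convex, $f$ and the $h_k$ are continuous and convex, and $w_k\in\mathbf R^d\setminus\{0\}$. The parameter thus enters through the right-hand sides only. This class includes the feasibility constraints of two-stage linear programs with uncertain right-hand sides, for which $K$ can be exponentially large.

The true parameter $\theta^*$ is unknown. We observe $n$ i.i.d. samples from $\mathcal N(\theta^*,\Sigma)$, where $\Sigma\succ O$ is known, and we write $\hat\theta_n$ for their average. Section 3.2 treats non-normal samples and unknown $\Sigma$. Throughout, $0<\delta\le1/4$.

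An *algorithm* maps the samples, possibly at random, to a decision $\hat x\in\mathcal X$ or to $\bot$, meaning that it declines to decide. It is *safe* if, whatever the true parameter, it returns an infeasible decision with probability at most $\delta$. Let $f^*(x)=f(x)$ if $x$ is feasible under $\theta^*$, and let $f^*=\infty$ at infeasible points and at $\bot$. We measure an algorithm $\mathcal A$ by its value-at-risk

$$
\mathrm{VaR}_n(\mathcal A,\theta^*):=\inf\{t\mid \mathrm{Prob}(f^*(\hat x)\le t)\ge1-\delta\}.
$$

Yabe and Maehara [1] posed the problem of minimizing this quantity over rules for scaling an ellipsoidal uncertainty set. We allow all safe algorithms.

**Problem 1.** Call a safe algorithm $\mathcal A$ *$\kappa$-competitive* if

$$
\mathrm{VaR}_{n'}(\mathcal A,\theta^*)\le \mathrm{VaR}_n(\mathcal B,\theta^*)
$$

for all $\theta^*$, all safe algorithms $\mathcal B$, all $n\ge1$, and all $n'\ge\kappa n$. Find the smallest possible $\kappa$ and an algorithm that attains it.

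The competitor $\mathcal B$ may be designed for the particular $\theta^*$. It only has to remain safe at the other parameters.

### 1.2 Standard Approach

Write $g(x)=(g_k(x,\theta^*))_{k}$, and read vector inequalities and absolute values coordinatewise. For a vector of *margins* $s\in\mathbf R^K_+$, define

$$
F(s):=\min\{f(x)\mid x\in\mathcal X,\ g(x)\ge s\},
$$

with $\min\emptyset=\infty$. Robust optimization replaces $g$ by an estimate $\hat g$ and imposes $\hat g(x)\ge s$. Its usual analysis is the following (compare [1, Fact 4]).

**Fact 2.** If $|\hat g-g|\le s$ on $\mathcal X$, then the robust solution $\hat x$ satisfies $f^*(\hat x)\le F(2s)$.

Let $\sigma_k^2=w_k^\top\Sigma w_k$. An ellipsoid of scale $\lambda$ gives the margins $s_k=\lambda\sigma_k$. The confidence ellipsoid has $\lambda$ of order $\sqrt{d/n}$. When the optimum is unique, domain reduction [1] lowers the scale asymptotically to at most $\chi_1^{-1}(1-\delta/K)/\sqrt n$.

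Uncertainty sets of other shapes give other margins. For real $n>0$ and $\Delta\sim\mathcal N(0,\Sigma)$, define

$$
\mathcal S_n:=\Big\{s\in\mathbf R_+^K\ \Big|\ \mathrm{Prob}\big(|w_k^\top\Delta|\le\sqrt n\,s_k\ \ \forall k\big)\ge1-\tfrac\delta3\Big\},\qquad R_n:=\inf_{s\in\mathcal S_n}F(s).
$$

Thus $R_n$ is the robust optimal value at $\theta^*$ for the best symmetric set that contains $\hat\theta_n-\theta^*$ with probability $1-\delta/3$. It is the value of a joint chance-constrained program, and it is nonincreasing in $n$. The best set depends on $\theta^*$, so Fact 2 does not tell us how to approach $R_n$. Nor does it tell us whether a different kind of algorithm could do much better.

### 1.3 Our Approach and Results

Let $\Gamma=(w_j^\top\Sigma w_k/\sigma_j\sigma_k)_{j,k}$ be the correlation matrix of the right-hand sides. Let $\Lambda\in[1,K]$ and $\rho\in[0,1]$ be its largest and smallest eigenvalues. Define

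$$
\ell(u):=\frac{\log(16u)}{\log\log(16u)},\qquad \gamma:=\min\Big\{\ell(\Lambda),\ \sqrt d,\ \frac1\rho\Big\}.
$$

**Theorem 3** (Informal version of Theorems 16 and 17). In the setting of Section 1.1, Algorithm 1 is safe and $O(\gamma)$-competitive. For fixed $\delta$, the best competitive ratio that can be guaranteed is

- $\Theta(\ell(u))$ over problems with $\Lambda\le u$, and also over problems with $K\le u$;
- $\Theta(\sqrt d)$ over problems with $d$ parameters.

The ratio is therefore constant if the errors in the right-hand sides are independent, if each is correlated with boundedly many others, or if each has an independent component carrying a fixed share of its variance. In these cases $R_n$ is the statistical limit of the problem, up to a constant factor in $n$. We need no uniqueness of the optimum, no constraint qualification, and no large-sample approximation.

The proof has three parts.

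#### 1.3.1 Margin Selection

Let $\hat g^1$ and $\hat g^2$ be independent continuous estimates of $g$. Call $s\in\mathbf R_+^K$ *$\varepsilon$-valid* if, for each $i=1,2$, we have $|\hat g^i-g|\le s$ on $\mathcal X$ with probability at least $1-\varepsilon$. Given a closed set $\mathcal S$ of $\varepsilon$-valid vectors, we solve

$$
(x_1,\hat s)\in\arg\min\{f(x)\mid x\in\mathcal X,\ s\in\mathcal S,\ \hat g^1(x)\ge2s\}, \tag{2}
$$

$$
\hat x\in\arg\min\{f(x)\mid x\in\mathcal X,\ \hat g^2(x)\ge\hat s\}. \tag{3}
$$

We return $\bot$ if either problem is infeasible.

**Lemma 4.** The output is an infeasible decision with probability at most $\varepsilon$. For every $s^*\in\mathcal S$, we have $f^*(\hat x)\le F(3s^*)$ with probability at least $1-3\varepsilon$.

At the price of splitting the sample and raising the factor 2 of Fact 2 to 3, we compete with every margin vector in $\mathcal S$. There is no penalty for the size of $\mathcal S$.

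**Example 5.** Fix $\delta$, let $\Sigma=I_d$ with $d$ large, and let $\mathcal X$ be a sufficiently large box.

(a) Minimize $x_1+d^{-2}\sum_{k\ge2}x_k$ subject to $x_k\ge\theta_k$ for all $k$. Here $\Lambda=1$. The ellipsoidal solution $x_k=\hat\theta_{n,k}+\lambda$ is feasible only if $\lambda\ge\max_k(\theta_k^*-\hat\theta_{n,k})$. Every rule for choosing $\lambda$ thus has excess cost $\Omega(\sqrt{\log d/n})$. In contrast, $R_n-F(0)=O(1/\sqrt n)$, because only the cheap coordinates need large margins.

(b) Write $\theta=(\theta_1,\theta')$. Minimize $x_1+r/d$ subject to $x_1\ge\theta_1$ and $\|y-\theta'\|_1\le r$. The ellipsoidal solution has $y=\hat\theta_n'$ and $r=\lambda\sqrt{d-1}$, so feasibility requires $\lambda=\Omega(\sqrt{d/n})$. The excess cost is then $\Omega(\sqrt{d/n})$, while again $R_n-F(0)=O(1/\sqrt n)$.

Rules that tune a single scale therefore lose a factor of order $\log K$ in sample size in (a), and of order $d$ in (b). ∎

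#### 1.3.2 Lower Bound for Safe Algorithms

In Section 4 we average the successful outputs of an arbitrary safe algorithm. By convexity, this gives one fixed decision of no greater cost. We then perturb $\theta^*$ in ways that the samples cannot reveal. Safety under these perturbations forces the averaged decision to have large slacks, and restricted invertibility converts this into feasibility for the program defining $R_{O(\gamma n)}$.

#### 1.3.3 Limits of Competitiveness

With strongly correlated constraints, a tailored competitor can test whether the parameter is close to $\theta^*$. On suitable instances, passing the test leaves only a few constraints at risk. Section 5 uses this to show that the factors $\ell(\Lambda)$ and $\sqrt d$ cannot be improved.

### 1.4 Related studies

Data-driven uncertainty sets are commonly built from confidence regions [2]. Smaller sets can be justified by a Bayesian guarantee [3] or by domain reduction [1]. Lam and Qian [4] validate a path of solutions on held-out data and prove asymptotic optimality along that path. Wang, Van Parys and Stellato [5] learn a parametrized set from the objective. The closest precursor of (2)–(3) is due to Hong, Huang and Lam [6], who split the sample and rebuild the uncertainty set around a pilot solution for a chance-constrained problem. None of these works compares its method with all safe algorithms at finite sample sizes.

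Choosing margins for known noise is the risk allocation problem of chance-constrained programming [7, 8]. Learning Bonferroni weights on half of a sample appears in multiple testing [9]. Adaptation to the effective number of comparisons is studied in selective inference [10, 11]. Our comparison criterion follows instance optimality [12, 13]. For uncertain objectives, local minimax results are given in [14].

Several of our tools are borrowed. The midpoint argument for Lemma 4 is related to Audibert's star estimator [15]. The sparse and dense priors are Ingster's [16], and the $d^{1/4}$ radius is familiar from honest confidence sets [17]. Combining maximal volumes with restricted invertibility follows an idea of Naor and Youssef [18].

## 2 Preliminary

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. A subscript $\delta$ allows dependence on $\delta$. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$. Since $\delta\le1/4$, we have $z\ge0.67$ and $z^2\ge c\log(6/\delta)$. Minimizers are selected measurably.

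### 2.1 Technical lemmas

**Lemma 6** (see [19] for (i) and (ii), and [7] for (iii)). Let $Z\sim\mathcal N(0,I_d)$.

(i) If $\varphi$ is $L$-Lipschitz, then each tail of $\varphi(Z)-\mathrm E\varphi(Z)$ beyond $t\ge0$ has probability at most $e^{-t^2/2L^2}$.

(ii) If $\|u_k\|\le L$ for $k=1,\dots,N$, then $\mathrm E\max_k|u_k^\top Z|\le L\sqrt{2\log 2N}$. If the $u_k$ have pairwise distances at least $\epsilon$, then $\mathrm E\max_ku_k^\top Z\ge c\epsilon\sqrt{\log N}$.

(iii) For any matrix $A$, the function $(y,s)\mapsto\mathrm{Prob}(|AZ-y|\le s)$ is log-concave. In particular, for fixed $s$ it is largest at $y=0$.

We write $A_J$ for the principal submatrix of $A$ indexed by $J$.

**Lemma 7** (Restricted invertibility; [20, Theorem 2] with $L=A^{1/2}$ and $\epsilon=1/2$). For every nonzero $N\times N$ matrix $A\succeq O$, there is an index set $J$ with

$$
|J|\ge\Big\lfloor\frac{\operatorname{tr}A}{4\|A\|}\Big\rfloor\qquad\text{and}\qquad A_J\succeq\frac{\operatorname{tr}A}{4N}\,I.
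$$

### 2.2 Estimation accuracy

For non-normal samples we use estimators from [21].

**Lemma 8.** Consider $N\ge8$ i.i.d. real variables with mean $b$ and variance at most $\bar\sigma^2$, and let $J=\lfloor N/8\rfloor$.

(i) For an integer $1\le j\le J$, the median of $8j$ block means is within $8\bar\sigma\sqrt{j/N}$ of $b$ with probability at least $1-e^{-j}$.

(ii) One estimator $\hat b$, which uses $\bar\sigma$, satisfies $\mathrm{Prob}(|\hat b-b|>23\bar\sigma\lambda/\sqrt N)\le2e^{-\lambda^2}$ for every $\lambda\in[1,\sqrt J]$.

## 3 Empirical Margin Selection

### 3.1 Two-step algorithm for normal samples

> **Algorithm 1** (normal samples, known covariance)
>
> 1. Form two disjoint groups of $N=\lfloor n/2\rfloor$ samples. Return $\bot$ if $n=1$.
> 2. Let $\hat g^i$ be $g(\cdot,\theta)$ evaluated at the average of group $i$.
> 3. Solve (2) with $\mathcal S=\mathcal S_N$, then solve (3) and return its solution.

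The set $\mathcal S_N$ is closed, and it is convex by Lemma 6(iii). Both steps are therefore convex programs.

**Proposition 9.** Algorithm 1 is safe, and for $n\ge2$ its value-at-risk is at most $R_{n/27}$.

### 3.2 Two-step algorithm for unknown distributions

Let $\mathcal P_\tau$ be the class of distributions with mean $\theta^*$ and covariance $\Sigma\succ O$, both arbitrary, under which a sample $\xi$ satisfies

$$
\mathrm E\big(w_k^\top(\xi-\theta^*)\big)^4\le\tau\sigma_k^4\quad\text{for all }k.
$$

The next algorithm needs a sample size that depends on $\tau$, but it does not use $\Sigma$.

> **Algorithm 2** (unknown distribution in $\mathcal P_\tau$)
>
> 1. Form three disjoint groups of $N=\lfloor n/3\rfloor$ samples.
> 2. Split the first group into pairs $(\xi,\xi')$. For each $k$, apply Lemma 8(i) with $j=\lceil\log(4K/\delta)\rceil$ to the values $(w_k^\top(\xi-\xi'))^2/2$. Let $\bar\sigma_k^2$ be twice the result.
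> 3. From each remaining group, estimate $w_k^\top\theta^*$ by Lemma 8(ii) using $\bar\sigma_k$. This gives $\hat g^1$ and $\hat g^2$.
> 4. Solve (2) and (3) with
> $$\mathcal S=\Big\{\big(23\bar\sigma_k\lambda_k/\sqrt N\big)_k\ \Big|\ 1\le\lambda_k\le\sqrt{\lfloor N/8\rfloor},\ \ \sum_k2e^{-\lambda_k^2}\le\delta/4\Big\}.$$

The function $e^{-\lambda^2}$ is convex for $\lambda\ge1$, so both steps are explicit convex programs.

**Proposition 10.** If $n\ge C\tau\log(K/\delta)$, then Algorithm 2 is safe over $\mathcal P_\tau$. For every ordering of the constraints, its value-at-risk is at most $F(s^\circ)$, where $s^\circ_k=C\sigma_k\sqrt{\log(2k/\delta)/n}$.

## 4 Lower Bound for Safe Algorithms

### 4.1 Slacks forced by safety

Fix $\theta^*$ and a safe algorithm $\mathcal B$ that uses $n$ normal samples. Suppose that $t=\mathrm{VaR}_n(\mathcal B,\theta^*)<\infty$. Under $\theta^*$, the event $G=\{f^*(\hat x)\le t\}$ has probability at least $3/4$. Define

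$$
\bar x:=\mathrm E[\hat x\mid G],\qquad \bar s_k:=\mathrm E[g_k(\hat x,\theta^*)\mid G].
$$

Jensen's inequality gives $f(\bar x)\le t$ and $g(\bar x)\ge\bar s$. Hence

$$
F(\bar s)\le t. \tag{4}
$$

It remains to show that $\bar s$ is large. We begin with a single constraint.

**Lemma 11.** For every $k$, we have $\bar s_k\ge2z\sigma_k/(3\sqrt n)$.

We may therefore define

$$
v_k:=\frac{\Sigma^{1/2}w_k}{\sqrt n\,\bar s_k},\qquad\text{so that}\qquad\|v_k\|\le\frac3{2z}\le2.3. \tag{5}
$$

Small vectors $v_k$ correspond to large slacks. The next lemma comes from tightening a sparse random subset of the constraints.

**Lemma 12.** There is a universal $N_0\ge3$ with the following property. If $N\ge N_0$ of the vectors $v_k$ have Gram matrix $H\succeq\nu I$, then $\nu\le64/\log N$.

A small perturbation in all directions gives a second restriction.

**Lemma 13.** For $Z\sim\mathcal N(0,I_d)$, we have $\mathrm E\max_k|v_k^\top Z|\le Cd^{1/4}$.

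### 4.2 Geometric consequences

Lemmas 7 and 12 show that the vectors $v_k$ decay in norm and lie close to subspaces of low dimension. Put

$$
\gamma':=\min\{\log2\Lambda,\ 1/\rho\}.
$$

**Lemma 14.** Order the constraints so that $\|v_1\|\ge\dots\ge\|v_K\|$.

(i) If $k\ge(8N_0\Lambda)^2$, then $\|v_k\|^2\le C/\log(2k/\delta)$.

(ii) For every $k$, we have $\|v_k\|^2\le C\gamma'/\log(2k/\delta)$.

(iii) For every integer $N\ge8N_0$, some subspace of dimension at most $N$ lies within distance $C/\sqrt{\log N}$ of every $v_k$.

By (i), a union bound handles all but $O(\Lambda^2)$ constraints. Part (iii) handles the rest and accounts for the factor $\log\log$ in $\ell$.

**Proposition 15.** Every safe algorithm $\mathcal B$ satisfies $\mathrm{VaR}_n(\mathcal B,\theta^*)\ge R_{C\gamma n}$ for all $n$ and $\theta^*$.

## 5 Competitive Analysis

Propositions 9 and 15 give our main result.

**Theorem 16.** There is a universal constant $C$ such that, for every problem (1), every known $\Sigma\succ O$, and every $\delta\le1/4$, Algorithm 1 is safe and $C\gamma$-competitive for normal samples.

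The first two terms in $\gamma$ have the optimal order.

**Theorem 17.** Fix $\delta\le1/4$. There is $c_\delta>0$ such that the following hold for normal samples with $\Sigma=I_d$.

(i) For every sufficiently large $u$, there is a linear program (1) with $\Lambda\le K\le u$ on which no algorithm is $c_\delta\ell(u)$-competitive.

(ii) For every sufficiently large $d$, there is a linear program (1) with $d$ parameters on which no algorithm is $c_\delta\sqrt d$-competitive.

The next theorem compares Algorithm 2 with a competitor that receives normal samples and knows $\Sigma$.

**Theorem 18.** Let $P\in\mathcal P_\tau$ have mean $\theta^*$ and covariance $\Sigma$, and let $\mathcal B$ be safe for normal samples with covariance $\Sigma$. Given

$$
n'\ge C\big(\gamma'n+\tau\log(K/\delta)\big)
$$

samples from $P$, Algorithm 2 is safe over $\mathcal P_\tau$ and has value-at-risk at most $\mathrm{VaR}_n(\mathcal B,\theta^*)$.

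We close this section with the case of uncertain coefficients, which [1] also allows. The proof of Lemma 4 uses only the convexity of $f$ and the concavity of the true constraints. The lemma thus holds with uncertain coefficients too, on $\mathcal X$ or on a compact convex reduced domain computed from separate samples. Theorem 16 does not extend in this way.

**Proposition 19.** Let $\Sigma=I_d$, and consider minimizing $-y$ subject to $y\le\theta^\top x$, $\|x\|\le1$ and $|y|\le L$. For sufficiently large $d$, and $L$ sufficiently large given $d$ and $\delta$, no algorithm is $c_\delta d$-competitive.

## 6 Concluding remarks

For convex programs with normally estimated right-hand sides, we have determined the worst-case order of the best competitive ratio in terms of $\Lambda$, of $K$, and of $d$. One two-step robust algorithm attains it in each case. When $\Lambda$ or $1/\rho$ is bounded, no safe algorithm saves more than a constant factor in samples at any parameter.

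Our constants are large and have not been optimized. With few constraints and many samples, the asymptotic scale of [1] is smaller than ours. The best constant for independent constraints remains open. For uncertain coefficients, Proposition 19 shows that a dimension-free optimality theorem would need a weaker class of competitors.

## A Proofs

### A.1 Proofs for the statements in Section 1

**Proof of Fact 2.** The inequality $g(x)\ge2s$ implies $\hat g(x)\ge s$, which in turn implies $g(x)\ge0$. ∎

**Proof of Lemma 4.** The vector $\hat s\in\mathcal S$ depends only on $\hat g^1$. Given $\hat g^1$, we therefore have $|\hat g^2-g|\le\hat s$ with probability at least $1-\varepsilon$. On that event, any solution of (3) is truly feasible. This proves the first claim.

For the second, assume $F(3s^*)<\infty$ and let $x^*$ attain it. With probability at least $1-2\varepsilon$, both $\hat g^1$ and $\hat g^2$ are within $s^*$ of $g$. On this event $\hat g^1(x^*)\ge2s^*$, so $(x^*,s^*)$ is feasible in (2) and $f(x_1)\le f(x^*)$. Also $g(x_1)\ge2\hat s-s^*$. By concavity, the midpoint $y=(x_1+x^*)/2$ satisfies

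$$
g(y)\ge\tfrac12(2\hat s-s^*)+\tfrac32s^*=\hat s+s^*.
$$

Thus $\hat g^2(y)\ge\hat s$, so $y$ is feasible in (3). It follows that $f(\hat x)\le f(y)\le f(x^*)$. A union bound with the first claim completes the proof. ∎

### A.2 Proofs for the statements in Section 2

**Proof of Lemma 8.** (i) Use blocks of size $\lfloor N/8j\rfloor\ge N/16j$. By Chebyshev's inequality, a block mean misses $b$ by more than $8\bar\sigma\sqrt{j/N}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks miss with probability at most $e^{-j}$.

(ii) Let $I_j$ be the interval from (i), of radius $8\bar\sigma\sqrt{j/N}$. Take the smallest $j$ for which $\bigcap_{i=j}^JI_i$ is nonempty, and let $\hat b$ be the midpoint of that intersection.

Now put $j=\lceil\lambda^2\rceil\le2\lambda^2$. With probability at least $1-2e^{-j}$, we have $b\in I_i$ for all $i\ge j$. Then $b$ and $\hat b$ both lie in $I_j$, and $|\hat b-b|\le16\bar\sigma\sqrt{j/N}\le23\bar\sigma\lambda/\sqrt N$. ∎

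### A.3 Proofs for the statements in Section 3

**Proof of Proposition 9.** Every vector in $\mathcal S_N$ is $(\delta/3)$-valid. Lemma 4 gives safety and bounds the value-at-risk by $\inf_{s\in\mathcal S_N}F(3s)$. Since $3\mathcal S_N=\mathcal S_{N/9}$ and $N\ge n/3$, this bound is $R_{N/9}\le R_{n/27}$. ∎

**Proof of Proposition 10.** The variable $(w_k^\top(\xi-\xi'))^2/2$ has mean $\sigma_k^2$ and variance at most $(\tau+1)\sigma_k^4/2\le\tau\sigma_k^4$. The assumption on $n$ ensures $\lfloor N/2\rfloor\ge256\tau j$. Lemma 8(i) then shows that, with probability at least $1-\delta/4$,

$$
\sigma_k^2\le\bar\sigma_k^2\le3\sigma_k^2\quad\text{for all }k.
$$

Condition on a first group for which this holds. The estimates $\hat g^1$ and $\hat g^2$ are then independent. By Lemma 8(ii) and a union bound, every vector in $\mathcal S$ is $(\delta/4)$-valid. Lemma 4 gives safety.

The choice $\lambda_k^2=\log(16k^2/\delta)$ is allowed in $\mathcal S$. Indeed, $\sum_k2e^{-\lambda_k^2}\le\delta/4$, and $\lambda_k^2\le\lfloor N/8\rfloor$ by the assumption on $n$. The resulting $s^*$ satisfies $3s^*\le s^\circ$. By Lemma 4, $f^*(\hat x)\le F(s^\circ)$ with overall probability at least $1-\delta/4-3\delta/4$. ∎

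### A.4 Proofs for the statements in Section 4

When the samples have mean $\theta$, put

$$
Y=\sqrt n\,\Sigma^{-1/2}(\theta^*-\hat\theta_n),\qquad\mu=\sqrt n\,\Sigma^{-1/2}(\theta^*-\theta).
$$

Then $Y\sim\mathcal N(\mu,I_d)$. By sufficiency, $\hat x$ is generated from $Y$ by a randomized rule that does not depend on $\mu$. Write $P_\mu$ for the resulting law, so that $P_0$ corresponds to $\theta^*$. We have

$$
g_k(x,\theta)=g_k(x,\theta^*)-w_k^\top\Sigma^{1/2}\mu/\sqrt n. \tag{6}
$$

**Proof of Lemma 11.** Let $T=\sqrt n\,g_k(\hat x,\theta^*)/\sigma_k$, which is nonnegative on $G$. For $a>0$, take $\mu=a\Sigma^{1/2}w_k/\sigma_k$, which has norm $a$. By (6) and safety, the event $\{\hat x\ne\bot,\ T<a\}$ has $P_\mu$-probability at most $\delta$. By the Neyman–Pearson lemma, its $P_0$-probability is at most $\Phi(a-z)$. Hence

$$
\mathrm E[T\mathbf 1_G]\ge\int_0^{2z}\big(P_0(G)-\Phi(a-z)\big)\,da=2zP_0(G)-z.
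$$

Dividing by $P_0(G)\ge3/4$ gives $\mathrm E[T\mid G]\ge2z/3$. ∎

From now on, let $T_k=g_k(\hat x,\theta^*)/\bar s_k$. Under $P_0$ we have $T_k\ge0$ on $G$ and $\mathrm E[T_k\mid G]=1$. By (6), a returned decision is infeasible under $\mu$ exactly when $v_k^\top\mu>T_k$ for some $k$.

**Proof of Lemma 12.** Assume $\nu>0$. Let $V$ be the matrix whose rows are the $N$ given vectors, so that $H=VV^\top$. In this proof $k$ ranges over these rows.

*Reduction to independent coordinates.* For $\beta\in\mathbf R^N$, take $\mu=V^\top H^{-1}\beta$. Then $V\mu=\beta$ and $VY\sim\mathcal N(\beta,H)$. The component of $Y$ orthogonal to the rows of $V$ is independent of $VY$, and its law does not depend on $\beta$.

Starting from $\zeta\sim\mathcal N(\beta/\sqrt\nu,I_N)$, we can generate $VY$ by adding independent $\mathcal N(0,H-\nu I)$ noise to $\sqrt\nu\,\zeta$. We can then generate $Y$ and $\hat x$. This procedure does not use $\beta$.

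*The prior.* Put $a=\frac12\sqrt{\log N}$ and $p=N^{-2/3}$. Let $\beta=a\sqrt\nu\,\omega$, where the $\omega_k$ are independent Bernoulli$(p)$ variables. Let $Q$ be the joint law of $(\omega,\zeta,\hat x)$. The chi-square divergence of the $Q$-law of $\zeta$ from its $P_0$-law is

$$
\big(1+p^2(e^{a^2}-1)\big)^N-1\le\exp(N^{-1/12})-1.
$$

The two laws of $(\zeta,\hat x)$ are therefore at total variation distance $o(1)$. Here and below, $o(1)$ depends only on $N$.

Under $Q$ and given $(\zeta,\hat x)$, the $\omega_k$ are independent. Their success probabilities are $pL_k/(1-p+pL_k)$, where $L_k=e^{a\zeta_k-a^2/2}$. When $\zeta_k\ge-1$, this probability is at least

$$
q:=pe^{-a-a^2/2}=N^{-19/24}e^{-a},
$$

and $Nq\to\infty$.

*Use of safety.* Let $A$ be the event that $\hat x\ne\bot$ and $T_k<a\sqrt\nu$ for at least $N/2$ indices. Let $B$ be the event that $A$ occurs and $\zeta_k<-1$ for at most $N/4$ indices. Since $\Phi(-1)<1/4$, we have $P_0(A\setminus B)=o(1)$.

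On $B$, at least $N/4$ indices satisfy both $T_k<a\sqrt\nu$ and $\zeta_k\ge-1$. If any of them has $\omega_k=1$, the decision is infeasible. Safety thus gives

$$
(1-e^{-Nq/4})\,Q(B)\le\delta\le1/4.
$$

Consequently $P_0(A)\le1/4+o(1)$. Choose $N_0$ so that this is at most $3/8$ for $N\ge N_0$. Then $P_0(A\mid G)\le1/2$.

On $G\setminus A$ we have $\sum_kT_k\ge Na\sqrt\nu/2$. Hence

$$
N=\mathrm E\Big[\sum_kT_k\ \Big|\ G\Big]\ge Na\sqrt\nu/4,
$$

which gives $\nu\le16/a^2=64/\log N$. ∎

**Proof of Lemma 13.** Use the prior $\mu\sim\mathcal N(0,\eta I_d)$ with $\eta=1/(8\sqrt d)$, and put $\alpha=\eta/(1+\eta)$. We can write $\mu=\alpha Y+\sqrt\alpha\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $(Y,\hat x)$. By safety, the event

$$
A=\{\hat x\ne\bot,\ \ v_k^\top(\alpha Y+\sqrt\alpha Z)>T_k\text{ for some }k\}
$$

has probability at most $1/4$.

The marginal law of $Y$ is $\mathcal N(0,(1+\eta)I_d)$. Its Kullback–Leibler divergence from $\mathcal N(0,I_d)$ is at most $d\eta^2/4$, so the total variation distance is at most $1/16$. Thus $A$ has probability at most $5/16$ when $(Y,\hat x)\sim P_0$ and $Z$ is independent. We work under this law from here on.

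Let $j$ maximize $v_j^\top Z$. It is independent of $(Y,\hat x)$. Markov's inequality and (5) give

$$
\mathrm{Prob}(G\cap\{T_j>8\})\le\tfrac18,\qquad\mathrm{Prob}(|v_j^\top Y|>4.6)\le\tfrac1{16}.
$$

With probability at least $\frac34-\frac5{16}-\frac18-\frac1{16}=\frac14$, the event $G$ occurs while $A$ and these two events do not. In that case $\sqrt\alpha\,v_j^\top Z\le13$.

The function $M(Z)=\max\{0,\max_kv_k^\top Z\}$ is $2.3$-Lipschitz. Lemma 6(i) therefore gives $\mathrm EM(Z)\le13/\sqrt\alpha+C\le Cd^{1/4}$. Finally, $\max_k|v_k^\top Z|\le M(Z)+M(-Z)$. ∎

**Proof of Lemma 14.** By (5), every $k$ satisfies

$$
\|v_k\|^{-2}\ge c\log(6/\delta). \tag{7}
$$

The Gram matrix of the normalized vectors $v_k/\|v_k\|$ is $\Gamma$.

(i) Apply Lemma 7 to the leading $k\times k$ block of $\Gamma$. We obtain $J\subseteq\{1,\dots,k\}$ with $\Gamma_J\succeq I/4$ and

$$
|J|\ge\lfloor k/4\Lambda\rfloor\ge k/8\Lambda\ge N_0\sqrt k.
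$$

The Gram matrix of $(v_j)_{j\in J}$ is at least $\|v_k\|^2I/4$. Lemma 12 gives $\|v_k\|^{-2}\ge(\log k)/512$. Averaging this with (7) proves (i).

(ii) By (7) and $\gamma'\ge\log2$, it suffices to show $\|v_k\|^{-2}\ge c(\log k)/\gamma'$.

Suppose that $\gamma'=\log2\Lambda$. For $k\ge(8N_0\Lambda)^2$, use (i). For smaller $k$ we have $\log k\le C\gamma'$, and (7) suffices.

Suppose that $\gamma'=1/\rho$. The Gram matrix of $v_1,\dots,v_k$ is at least $\rho\|v_k\|^2I$. Use Lemma 12 for $k\ge N_0$, and (7) for $k<N_0$.

(iii) We may assume that the $v_k$ span more than $N$ dimensions. Choose $N$ of them whose Gram matrix $H$ has the largest determinant. For each chosen index $i$, let $E_i$ be the span of the other $N-1$ chosen vectors. Let $\eta=\min_i\operatorname{dist}(v_i,E_i)>0$, attained at $i_0$.

Every $v_k$ is within distance $\eta$ of $E_{i_0}$. Otherwise, exchanging $v_{i_0}$ for $v_k$ would increase the determinant. It remains to bound $\eta$.

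Since $(H^{-1})_{ii}=\operatorname{dist}(v_i,E_i)^{-2}$, we have $\operatorname{tr}H^{-1}\le N/\eta^2$. At least half of the eigenvalues of $H$ are thus at least $\eta^2/2$. Hence $H\succeq(\eta^2/2)\Pi$ for an orthogonal projection $\Pi$ of rank at least $N/2$.

Lemma 7, applied to $\Pi$, gives $J$ with $|J|\ge\lfloor N/8\rfloor\ge N_0$ and $\Pi_J\succeq I/8$. Then $H_J\succeq\eta^2I/16$, and Lemma 12 yields $\eta^2\le1024/\log\lfloor N/8\rfloor\le C/\log N$. ∎

**Proof of Proposition 15.** We may assume $t<\infty$. We show that, for a universal constant $C_0$,

$$
\mathrm{Prob}\Big(\max_k|v_k^\top Z|>\sqrt{C_0\gamma}\Big)\le\delta/3. \tag{8}
$$

By (5), this says that $\bar s\in\mathcal S_{C_0\gamma n}$. Then (4) gives $R_{C_0\gamma n}\le t$.

We use one observation twice. By (7) and Lemma 6(i), the maximum of $|v_k^\top Z|$ over any fixed index set exceeds its mean by more than $C$ with probability at most $\delta/6$.

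*Case $\gamma=\sqrt d$.* The observation and Lemma 13 give (8).

*Case $\gamma=1/\rho$.* Here $\gamma'\le\gamma$. By Lemma 14(ii) and a union bound, the probability in (8) is at most $\sum_k2(\delta/2k)^{3}\le\delta/6$ when $C_0$ is large.

*Case $\gamma=\ell(\Lambda)$.* Let $M=\lceil(8N_0\Lambda)^2\rceil$. By Lemma 14(i), the same union bound shows that the indices $k>M$ contribute at most $\delta/6$.

For the other indices, apply Lemma 14(iii) with $N=8N_0+\lceil\sqrt{\log M}\rceil$. Split each $v_k$ into its projection on the resulting subspace and a remainder. The Cauchy–Schwarz inequality bounds the projections, and Lemma 6(ii) bounds the remainders:

$$
\mathrm E\max_{k\le \min\{M,K\}}|v_k^\top Z|\le2.3\sqrt N+C\sqrt{\frac{\log2M}{\log N}}\le C\sqrt{\ell(\Lambda)}.
$$

The last step uses $\log2M\le C\log(16\Lambda)$ and $\log N\ge\frac12\log\log(16\Lambda)$. The observation now gives (8). ∎

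### A.5 Proofs for the statements in Section 5

**Proof of Theorem 16.** Let $C_0$ be the constant in Proposition 15, enlarged if necessary so that $C_0\ge1$. For $n'\ge27C_0\gamma n$, Algorithm 1 has value-at-risk at most

$$
R_{n'/27}\le R_{C_0\gamma n}\le\mathrm{VaR}_n(\mathcal B,\theta^*).\qquad∎
$$

**Proof of Theorem 17.** Take nonzero $u_1,\dots,u_N\in\mathbf R^d$ with norms at most $2$ and pairwise distances at least $1/2$. Consider the linear program

$$
\min\ \frac1N\sum_{k=1}^Nr_k\quad\text{s.t.}\quad|u_k^\top\theta-y_k|\le r_k,\quad k=1,\dots,N.
$$

It has $K=2N$ uncertain constraints. Let $\mathcal X=\{|y_k|\le L,\ 0\le r_k\le L\}$, where $L$ is large enough to contain the outputs constructed below. Let $\Theta=\{\theta\mid\|\theta\|\le4\sqrt d\}$.

*Every algorithm is costly somewhere.* We claim that, for large $N$, every algorithm with $n'$ samples has value-at-risk at least $t=c\sqrt{\log N/n'}$ at some $\theta^*\in\Theta$.

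Suppose not, and use the prior $\mathcal N(0,I_d/n')$. It gives $\Theta$ mass at least $15/16$. The output is then feasible and of cost at most $t$ with probability at least $\frac34\cdot\frac{15}{16}>\frac12$.

On the other hand, an output of cost at most $t$ has $r_k\le2t$ on a set $S$ of at least $N/2$ indices. The posterior is normal with covariance $I_d/(2n')$. By Lemma 6(iii), the posterior probability of feasibility is at most

$$
\mathrm{Prob}\Big(\max_{k\in S}|u_k^\top Z|\le2t\sqrt{2n'}\Big).
$$

By Lemma 6(i) and (ii), this is at most $1/2$ for small $c$ and large $N$. This contradiction proves the claim.

*A tailored competitor.* Fix $\theta^*\in\Theta$. The competitor uses one sample $\xi$ and computes $Y=\xi-\theta^*\sim\mathcal N(\mu,I_d)$, where now $\mu=\theta-\theta^*$. It returns $\bot$ if $\|Y\|^2>d+2\sqrt{d/\delta}$. Otherwise it returns $y_k=u_k^\top\theta^*$, with radii $r_k$ specified below.

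The statistic $\|Y\|^2$ has mean $d+\|\mu\|^2$ and variance $2d+4\|\mu\|^2$. By Chebyshev's inequality, the competitor declines with probability at most $\delta/2$ when $\mu=0$. For a suitable $D=D_\delta$, it returns a decision with probability at most $\delta$ whenever $\|\mu\|^2\ge D\sqrt d$. We thus need to check safety only for $\|\mu\|^2<D\sqrt d$.

*Part (ii).* Choose $N\ge e^{cd}$ unit vectors with pairwise distances at least $1/2$, which exist by a volume argument. Set $r_k=\sqrt D\,d^{1/4}$. The competitor is safe, and its value-at-risk at $\theta^*$ is at most $\sqrt D\,d^{1/4}$.

A $\kappa$-competitive algorithm with $n'=\lceil\kappa\rceil$ samples must match this at every $\theta^*\in\Theta$. The claim gives $c\sqrt{d/n'}\le\sqrt D\,d^{1/4}$, and hence $\kappa>c_\delta\sqrt d$ for large $d$.

*Part (i).* Let $N=\lfloor u/2\rfloor$, $d=\lceil\log^3N\rceil$ and $q=\lfloor d/\log2N\rfloor$. Draw the $u_k$ independently from $\mathcal N(0,I_d/d)$. By Lemma 6(i) and a union bound, the conditions on norms and distances hold with probability tending to one.

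A signed sum of $q$ distinct $u_k$ has law $\mathcal N(0,qI_d/d)$, so its norm exceeds $3\sqrt q$ with probability at most $e^{-2d}$. There are at most $(2N)^q\le e^d$ such sums. We may therefore fix vectors for which all these sums have norm at most $3\sqrt q$.

Suppose $\|\mu\|^2<D\sqrt d$. If $q$ indices had $|u_k^\top\mu|>1$, summing with suitable signs would give $q<3\sqrt q\,\|\mu\|$, and hence $q<9D\sqrt d$. This fails for large $N$, since $q$ is of order $d^{2/3}$. Thus fewer than $q\le d$ indices have $|u_k^\top\mu|>1$.

Set

$$
r_k=|u_k^\top Y|+\lambda,\qquad\lambda=2\sqrt{2\log(2d/\delta)}\ge1.
$$

The constraints with $|u_k^\top\mu|\le1$ hold surely. Each of the others fails only if $|u_k^\top(Y-\mu)|>\lambda$, which has probability at most $\delta/d$. The competitor is therefore safe.

At $\mu=0$, every returned decision is feasible. By Markov's inequality, its cost exceeds $\lambda+4/\delta$ with probability at most $\delta/2$. The value-at-risk at $\theta^*$ is thus at most $C_\delta\sqrt{\log d}$.

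For a $\kappa$-competitive algorithm and $n'=\lceil\kappa\rceil$, the claim gives $c\sqrt{\log N/n'}\le C_\delta\sqrt{\log d}$. Since $\log d\le C\log\log N$, we obtain $\kappa>c_\delta\ell(u)$ for large $u$. ∎

**Proof of Theorem 18.** Safety follows from Proposition 10. Assume that $t=\mathrm{VaR}_n(\mathcal B,\theta^*)$ is finite, and order the constraints as in Lemma 14. By (5) and Lemma 14(ii),

$$
\bar s_k=\frac{\sigma_k}{\sqrt n\,\|v_k\|}\ge c\sigma_k\sqrt{\frac{\log(2k/\delta)}{\gamma'n}}.
$$

For $n'\ge C\gamma'n$, the vector $s^\circ$ of Proposition 10 at sample size $n'$ satisfies $s^\circ\le\bar s$. By (4), the value-at-risk of Algorithm 2 is at most $F(s^\circ)\le F(\bar s)\le t$. ∎

**Proof of Proposition 19.** Let $z'=\Phi^{-1}(1-\delta/2)$, and fix $\theta^*$ with $0<\|\theta^*\|\le4\sqrt d$. Given one sample $\xi$, a competitor returns $x=\theta^*/\|\theta^*\|$ and $y=\xi^\top x-z'$, or $\bot$ if $|y|>L$. It is safe. For large $L$, its value-at-risk at $\theta^*$ is at most $-\|\theta^*\|+2z'$.

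Now give any algorithm $n'$ samples, and use the prior $\theta\sim\mathcal N(0,I_d/n')$. The posterior is $\mathcal N(\hat\theta_{n'}/2,I_d/(2n'))$. With probability tending to one as $d\to\infty$, uniformly over algorithms and $n'$, we have

$$
\|\theta\|=(1+o(1))\sqrt{d/n'},
$$

and any returned $\hat x$ satisfies

$$
\theta^\top\hat x\le\tfrac12\|\hat\theta_{n'}\|+o\big(\sqrt{d/n'}\big)=\big(2^{-1/2}+o(1)\big)\sqrt{d/n'}.
$$

Hence, at some $\theta^*$ with $0<\|\theta^*\|\le4\sqrt d$, the value-at-risk is at least $-\|\theta^*\|+\frac14\sqrt{d/n'}$. Matching the competitor requires $n'\ge d/(64z'^2)$. ∎
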